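# Computational Limits of Uniformly Valid Subset Tests under Heteroskedasticity and Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subset Anderson-Rubin (AR) test requires the global minimum of a nonconvex criterion. We determine how much power a uniformly valid subset test can have when it must be computed in polynomial time. Suppose that $d$ moment conditions are affine in $d_\gamma$ possibly unidentified nuisance parameters, and that the covariance matrix of the moments and their Jacobian has condition number at most $\kappa$. Up to factors polynomial in $d_\gamma$ and $\log(d\kappa)$, the subset AR test detects a noncentrality of $\sqrt d$. For polynomial time tests the boundary is $\sqrt d+\min\{\sqrt\kappa,d\}$ in single equation models with independent observations, and $\sqrt{d\kappa}+\kappa$ under serial or cluster dependence. One new test, which involves no search over the nuisance parameters, attains both. No valid test improves on either by a power of $d$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A second test, in closed form, is uniformly valid with critical values arbitrarily close to those of $\chi^2_{d-d_\gamma}$ and reproduces the subset AR statistic under strong identification.

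*JEL classification codes:* C12, C26, C36, C63.

## 1 Introduction

This paper studies tests on a subset of the parameters of a moment condition model when the other parameters may be weakly identified. Inoue, Jordà and Kuersteiner (2025), IJK25, seek such a test that is easy to implement and tolerates general heteroskedasticity and dependence. They minimize the criterion of the continuous updating estimator (CUE) over the nuisance parameters, and they suggest a local optimizer for the purpose. A local minimum overstates the statistic, so size guarantees apply only to the global one. Guggenberger, Kleibergen and Mavroeidis (2024), GKM24, expect the cost of such searches to grow exponentially with the number of nuisance parameters.

We ask whether this cost belongs to particular statistics or to the testing problem itself. The table gives the answer. Its entries are the noncentralities needed for high power, up to factors polynomial in $d_\gamma$ and $\log(d\kappa)$.

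| Covariance structure | Subset AR test | Best polynomial time test |
|---|---|---|
| Homoskedastic | $\sqrt d$ | $\sqrt d$ |
| Heteroskedastic, independent observations | $\sqrt d$ | $\sqrt d+\min\{\sqrt\kappa,d\}$ |
| Serial or cluster dependence | $\sqrt d$ | $\sqrt{d\kappa}+\kappa$ |

Heteroskedasticity alone leaves the rate unchanged until $\kappa$ reaches $d$, although the CUE criterion is already hard to approximate in that range. Its cost stops growing at $\kappa=d^2$. Under dependence the cost starts at once and has no bound. The lower bounds cover every valid test. Under the randomized exponential time hypothesis, beating them is impossible in time $d^{o(d_\gamma)}$, so the exponent of a global search is unavoidable.

Identification robust inference goes back to Anderson and Rubin (1949), and to Stock and Wright (2000) and Kleibergen (2005) for general moment conditions. Dufour and Taamouti (2005) treat subvectors by projection. Under homoskedasticity the subset AR statistic is an eigenvalue. Guggenberger, Kleibergen, Mavroeidis and Chen (2012), GKMC12, show that $\chi^2_{d-d_\gamma}$ critical values are then valid, and Hoekstra and Windmeijer (2026) give recent refinements. The robust methods of Chaudhuri and Zivot (2011), D. Andrews (2017), I. Andrews (2018) and GKM24 search over the nuisance parameters. Moreira, Newey and Sharifvaghefi (2026) minimize the linear CUE criterion by algebraic methods, and Moreira and Sharifvaghefi (2026) document size distortions from grid search. The rate $\sqrt d$ is the familiar boundary for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

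Our setting is closest to IJK25, but we do not use their size theorem. Its proof relies on their Lemma 3.1(iii), which fails under weak identification: the truncated inverse in that lemma is then zero, while the projection it is used to approximate has rank $d_\gamma$. Theorem 3.4 below keeps their perturbation idea and bounds its remainder. We take the moments to be affine in the nuisance parameters, because for quadratic moments it is already NP-hard to decide whether the population conditions have a solution.

Several ingredients come from other fields. Finding a nearest structured singular matrix is known to be hard (Poljak and Rohn, 1993; Fu, 1997), though a convex relaxation is exact when noise is small (Cifuentes, 2021). Those results concern one optimization problem and do not bound the power of tests. Gaps between statistical and computational performance appear in Berthet and Rigollet (2013) and, under a worst case assumption and ill conditioned designs as here, in Zhang, Wainwright and Jordan (2014). Our test borrows split sample instruments (Dufour and Jasiak, 2001), splitting by artificial noise (Rasines and Young, 2023), test supermartingales (Ville, 1939), a determinant argument (Dunagan and Vempala, 2008) and randomized rounding (Luo et al., 2007).

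Section 2 defines the tests. Section 3 states the results and outlines the arguments. Section 4 covers examples and implementation, and Section 5 concludes. Proofs are in the Appendix.

## 2 Test Statistics

The hypothesis is $H_0:\beta=\beta_0$, and $\gamma\in\mathbb R^{d_\gamma}$ is unrestricted. The $d$ moment functions have the form
$$g_t(\beta_0,\gamma)=G_t\,b(\gamma),\qquad b(\gamma)=(1,\gamma')',$$
where $G_t$ is $d\times p$ and $2\le p=d_\gamma+1\le d$. The dependence on $\beta$ is arbitrary. Put $X=X_n=n^{-1/2}\sum_tG_t$ and $M=M_n=E[X_n]$, and let $X_\gamma$ and $M_\gamma$ be their last $d_\gamma$ columns. The null states that $Mb(\gamma)=0$ for some $\gamma$.

Let $\Sigma$ be the asymptotic covariance matrix of $\operatorname{vec}X$, with $d\times d$ blocks $\Sigma_{ij}$. Feasible statistics replace it by an estimator $\hat\Sigma_n$. For symmetric $p\times p$ matrices $P$ define
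$$\Omega[P]=\sum_{i,j}P_{ij}\Sigma_{ij},\qquad \Omega(b)=\Omega[bb'].$$
If $\operatorname{vec}V\sim N(0,\Sigma)$, then $\Omega[P]=E[VPV']$. Hence $\Omega[\cdot]$ preserves the semidefinite order $\preceq$. With $Q(b;X)=(Xb)'\Omega(b)^{-1}Xb$, the subset AR statistic and its noncentrality are
$$\mathrm{AR_C}=\min_{b\ne0}Q(b;X)=\inf_\gamma Q(b(\gamma);X),\qquad \lambda=\min_{b\ne0}Q(b;M).$$

**The sequential eigenvalue (SE) test.** Fix a level $\alpha\in(0,1/2)$ and a number $\kappa\ge1$. Set
$$\kappa_*=\min\{\kappa,(dp)^2\},\quad \theta=\frac1{p\kappa_*},\quad R=\Big\lceil \frac{200p}{\theta}\Big\rceil,\quad T=p\Big\lceil 8\log\frac{2d\kappa}{\alpha}\Big\rceil,\quad S=2T+1 .$$
Draw independent matrices $V_1,\dots,V_S$ with $\operatorname{vec}V_j\sim N(0,\Sigma)$, and let $\bar V$ be their average. Label the $S$ matrices $S^{-1/2}X+V_j-\bar V$ as $X_0,Y_1,X_1,\dots,Y_T,X_T$. Start from
$$H_0=\tfrac12\big(I_p+X_0'X_0/\operatorname{tr}\Sigma\big).$$
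In round $j=1,\dots,T$, write $H=H_{j-1}$ and $\Omega_H=\Omega[H^{-1}]$. Draw $g_1,\dots,g_R$ independently and uniformly on the unit sphere of $\mathbb R^p$, put $b_r=H^{-1/2}g_r$, and compute
$$L=\frac1R\sum_{r=1}^R\big(\Omega(b_r)+\theta\Omega_H\big)^{-1}Y_jb_rb_r',\qquad W_j=\frac{LHL'}{1+\operatorname{tr}(LHL'\Omega_H)},\tag{1}$$
$$H_j=(1-p^{-1})H_{j-1}+p^{-1}X_j'W_jX_j.\tag{2}$$
The SE test rejects if $\lambda_{\min}(H_j)\ge1/\alpha$ for some $j\le T$.

**The certified AR test.** For a nonzero $d\times d$ matrix $W\succeq0$ define two generalized eigenvalues,
$$\mathrm{AR}(W)=\min_{b\ne0}\frac{b'X'WXb}{\operatorname{tr}(W\Omega(b))},\qquad F(W)=\min_{b=(0,t')'\ne0}\frac{b'X'WXb}{\operatorname{tr}(W\Omega(b))}.$$
The second is a multivariate version of the effective $F$ statistic of Montiel Olea and Pflueger (2013). Since $x'Wx\le(x'\Omega^{-1}x)\operatorname{tr}(W\Omega)$, we have $\mathrm{AR}(W)\le\mathrm{AR_C}$. For $f>0$ let $c_{1-\alpha}(f)$ be the $1-\alpha$ quantile of
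$$\mathcal B_f(J,K)=J+\min\Big\{K,\ \frac{K^2}{\big(\sqrt{(f-J)_+}-2\sqrt K\big)_+^2}\Big\},$$
where $J\sim\chi^2_{d-d_\gamma}$ and $K\sim\chi^2_{d_\gamma}$ are independent and division by zero gives $\infty$. The test rejects if $\mathrm{AR}(W)>c_{1-\alpha}(f)$ and $F(W)\ge f$.

Any data dependent $W$ is allowed. For a default, let $\tilde\gamma$ minimize $\|Xb(\gamma)\|$ and put $\Omega_1=\Omega(b(\tilde\gamma))$. Let $\hat\gamma$ minimize $\|\Omega_1^{-1/2}Xb(\gamma)\|$, let $\hat e=Xb(\hat\gamma)$, and let $\hat s$ be the smallest singular value of $\Omega_1^{-1/2}X_\gamma$. Take
$$\hat W=\Omega_1^{-1}\hat e\hat e'\Omega_1^{-1}+\hat s^{-1}\Omega_1^{-1}.$$

## 3 Theoretical Results

Asymptotic size is evaluated for fixed $d$ over a class $\mathscr X$ of null distributions. It is the limit superior of the largest rejection probability over the class.

**Assumption 1.** *For every sequence from $\mathscr X$:*

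*(i) each subsequence has a further subsequence along which $\operatorname{vec}(X_n-M_n)\to_dN(0,\Sigma)$ and $\hat\Sigma_n\to_p\Sigma$ for some $\Sigma\succ0$;*

*(ii) $M_nb(\gamma_n)=0$ for a bounded sequence $\gamma_n$.*

Nothing is assumed about the rank or magnitude of $M_{n,\gamma}$.

Power is evaluated in the *Gaussian experiment* $\operatorname{vec}X\sim N(\operatorname{vec}M,\Sigma)$ with $\Sigma$ known. This is the weak identification limit. A test is *valid* there if it rejects with probability at most $\alpha$ at every null $M$.

Let $\mathcal S_D(\kappa)$ be the set of $\Sigma\succ0$ with condition number at most $\kappa$. Let $\mathcal S_I(\kappa)$ contain those members that are finite sums
$$\Sigma=\sum_tv_tv_t'\otimes z_tz_t',\qquad v_t\in\mathbb R^p,\ z_t\in\mathbb R^d.\tag{3}$$
Section 4.1 shows that (3) describes a single equation with independent observations. Nonsingular transformations of the rows or columns of $X$ preserve $\lambda$ and (3). They reduce a homoskedastic $\Sigma$ to the case $\kappa=1$. Define
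$$r_I(d,\kappa)=\sqrt d+\min\{\sqrt\kappa,d\},\qquad r_D(d,\kappa)=\sqrt{d\kappa}+\kappa .$$

Running time refers to a randomized Turing machine that receives a rational $\Sigma$ and reads binary digits of $X$. The input size $\mathcal N$ is the sum of $d$, the bit length of $\Sigma$ and $\log(2+\|X\|)$. Constants $c,C>0$ depend at most on $\alpha$. The first result is the benchmark.

**Theorem 3.1.** *The test that rejects when $\mathrm{AR_C}$ exceeds the $1-\alpha$ quantile of $\chi_d^2$ is valid. If $\Sigma\in\mathcal S_D(\kappa)$ and $\lambda\ge Cp\log(d\kappa)\sqrt d$, its power is at least $1-\alpha$.*

This test asks whether a polynomial inequality of degree $2d$ in $p$ variables has a solution on the unit sphere. That can be decided in time $\mathcal N^{O(d_\gamma)}$ (Basu, Pollack and Roy, 2006). The next two theorems are the main results.

**Theorem 3.2.** *(i) The SE test is valid for every $\Sigma\succ0$, whatever $\kappa$ is used. Under Assumption 1 its asymptotic size is at most $\alpha$.*

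*(ii) Let $\bullet\in\{I,D\}$. If $\Sigma\in\mathcal S_\bullet(\kappa)$ and*
$$\lambda\ge Cp^5\log^2(d\kappa)\,r_\bullet(d,\kappa),$$
*its power is at least $1-\alpha$.*

*(iii) A finite precision version with the same guarantees in the Gaussian experiment runs in time polynomial in $\mathcal N$ and $\log\kappa$.*

**Theorem 3.3.** *Fix $\bullet\in\{I,D\}$, a rational $\nu\ge0$ and $\varepsilon\in(0,1/2)$, and put $\kappa=d^\nu$. Suppose that for all large $d$, all $d_\gamma\le d^\varepsilon$ and all rational $\Sigma\in\mathcal S_\bullet(\kappa)$, a test is valid and has power at least $\alpha+\varepsilon$ whenever*
$$\lambda\ge d^{-\varepsilon}r_\bullet(d,\kappa).$$

*(i) The test does not run in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(ii) For no computable $h$ does it run in time $h(d_\gamma)\mathcal N^{o(d_\gamma)}$ unless the randomized exponential time hypothesis fails.*

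Here $\mathrm{NP}\subseteq\mathrm{BPP}$ would mean that every NP problem has a randomized polynomial time algorithm. The hypothesis in (ii) says that 3-SAT needs exponential time in the number of variables, even with randomization. As $\varepsilon$ is arbitrary, no factor polynomial in $d_\gamma$ can offset a smaller power of $d$.

For $\nu>0$, the proof also shows that $\mathrm{AR_C}$ is NP-hard to approximate on $\mathcal S_I(\kappa)$ within a factor $d^{-\varepsilon}\min\{\sqrt\kappa,d\}$. Theorem 3.2 therefore cannot be proved by giving a general approximation algorithm for $\mathrm{AR_C}$. Instead, the SE test stores the evidence against all values of $b$ in one quadratic form $b'H_jb$. At the true $b$ this form is a supermartingale, and its minimum over unit vectors is an eigenvalue. Under the alternative, most rounds multiply $\det H_j$ by a large factor.

The difficulty is to learn a useful weight $W_j$ for every $H$. Fix $H\succ0$ and standardize to $\tilde X=\Omega_H^{-1/2}XH^{-1/2}$. Denote the resulting mean and covariance by $\tilde M$ and $\tilde\Sigma$, so that $\tilde\Omega[I_p]=I_d$. For $g$ uniform on the unit sphere let
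$$\Pi(g)=gg'\otimes(\tilde\Omega(g)+\theta I)^{-1},\qquad \Pi=E[\Pi(g)].$$
The matrix $L$ in (1) is a simulated version of $\Pi$ applied to the data. The following lemma bounds its signal and its noise.

**Lemma 3.1.** *Let $\tilde m=\operatorname{vec}\tilde M$.*

*(i) If $\Sigma\in\mathcal S_D(\kappa)$, then $\tilde m'\Pi\tilde m\ge c\lambda\kappa_*/\kappa$, $\ \|\Pi\|\le1/\theta$ and $\operatorname{tr}(\Pi\tilde\Sigma\Pi)\le d/\theta$.*

*(ii) If $\Sigma\in\mathcal S_I(\kappa)$, then $\tilde m'\Pi\tilde m\ge c\lambda$, $\ \|\Pi\|\le2\sqrt{p/\theta}$ and $\operatorname{tr}(\Pi\tilde\Sigma\Pi)\le Cdp\log^2d$.*

Under (3), the variance of a fixed combination of moments can be small only on a thin set of directions $b$, and this drives the sharper bounds. Under dependence, a common shock can be differenced out at every $b$.

Theorem 3.3 is proved by building $M$ and $\Sigma$ from a graph. If the graph has a clique of size $d_\gamma$, the data are almost indistinguishable from a mixture of null distributions. Otherwise $\lambda$ is large. A valid and powerful test would tell the two cases apart.

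The last result shows that tractability costs arbitrarily little when $\gamma$ is strongly identified.

**Theorem 3.4.** *(i) For every $f>0$ and every data dependent $W$, the certified AR test is valid, and under Assumption 1 its asymptotic size is at most $\alpha$.*

*(ii) As $f\to\infty$, $c_{1-\alpha}(f)$ decreases to the $1-\alpha$ quantile of $\chi^2_{d-d_\gamma}$.*

*(iii) Let Assumption 1(i) hold, let $M_nb(\gamma_n)=O(1)$ for bounded $\gamma_n$, and let the smallest singular value of $M_{n,\gamma}$ diverge. Then $F(\hat W)\to_p\infty$ and $\mathrm{AR}(\hat W)=\mathrm{AR_C}+o_p(1)$.*

## 4 Examples

### 4.1 Linear Instrumental Variables

Let $y_t=x_t'\beta+w_t'\gamma+\epsilon_t$ with instruments $z_t$, after exogenous controls are partialled out. It is convenient to let $X_n$ be $\sqrt n$ times the coefficient matrix from regressing $(y_t-x_t'\beta_0,-w_t')$ on $z_t$, and $M_n$ its population counterpart.

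With independent observations and standardized instruments, $\Sigma$ is the limit of $n^{-1}\sum_tE[v_tv_t'\otimes z_tz_t']$, where $v_t$ holds the reduced form errors. Matrices of the form (3) make up a closed convex cone, so this $\Sigma$ has that form. So does the usual heteroskedasticity robust estimator.

The hard instances for $\mathcal S_I(\kappa)$ use group dummies as instruments and normal errors whose covariance differs across groups. For these designs the Gaussian experiment is exact in finite samples.

### 4.2 Local Projections

Replacing $y_t$ by $y_{t+h}$ gives an instrumented local projection. Its scores are in general serially correlated, and the long run covariance need not satisfy (3). Both tests stay valid with a consistent long run covariance estimator, and the rate $r_D$ applies.

The hard instances for $\mathcal S_D(\kappa)$ need only shocks shared by a block of groups. With periodic dummies as instruments, these are shocks shared by neighboring dates. In a cross section they are cluster effects.

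### 4.3 Implementation

The SE test solves $RT$ linear systems of dimension $d$. The certified test needs two least squares fits, a singular value and two eigenvalues. One may also search for $W$ by semidefinite programming, since both rejection conditions are linear matrix inequalities in $W$. An unsuccessful search can lower power but cannot raise size.

The two tests can be run at levels $\delta$ and $\alpha-\delta$, rejecting when either rejects. The combination has level $\alpha$ and attains the rates of Theorem 3.2. For small $\delta$ and large $f$, its local power under strong identification is arbitrarily close to that of $\mathrm{AR_C}$ with $\chi^2_{d-d_\gamma}$ critical values. Confidence sets follow by inversion over $\beta_0$.

## 5 Conclusions

Valid subset inference does not require a global search, but full power sometimes does. We have found the boundary in terms of $d$ and $\kappa$, and it separates heteroskedasticity from dependence. The power results assume a known covariance matrix, and the factor $p^5$ is not claimed to be sharp. The SE test is randomized, and its constants were chosen for the proof. We report no simulations.

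## A Proofs

### A.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The following known facts are used.

**(F1)** If $\Sigma=\sum_tu_tu_t'$ is positive definite of order $k$, there are weights $\omega_t\ge0$, at most $4k$ of them nonzero, with $\Sigma/9\preceq\sum_t\omega_tu_tu_t'\preceq\Sigma$ (Batson, Spielman and Srivastava, 2012).

**(F2)** For $x>0$, both $P(\chi_k^2\le k-2\sqrt{kx})$ and $P(\chi^2_k\ge k+2\sqrt{kx}+2x)$ are at most $e^{-x}$ (Laurent and Massart, 2000).

**(F3)** A nonnegative supermartingale with initial mean at most one reaches $1/\alpha$ with probability at most $\alpha$ (Ville, 1939).

**(F4)** Deciding whether a graph on $N$ vertices has a clique of size $m$ is NP-complete (Karp, 1972). An algorithm with running time $h(m)N^{o(m)}$, $h$ computable, would refute the exponential time hypothesis (Chen et al., 2006). The reduction is deterministic, so the same holds for the randomized versions.

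**(F5)** If $g$ is uniform on the unit sphere of $\mathbb R^p$ and $\|v\|=1$, then $P(|v'g|\le x)\le\sqrt p\,x$.

### A.2 Proof of Lemma 3.1

For a function $h\ge0$ let $\Pi_h=E[gg'\otimes h(\tilde\Omega(g))]$. Since $gg'\preceq I$ and $(g\otimes I)'\tilde\Sigma(g\otimes I)=\tilde\Omega(g)$,
$$\|\Pi_h\|\le\|Eh(\tilde\Omega(g))\|,\qquad \|\tilde\Sigma^{1/2}\Pi_h\|_F^2\le\|\Pi_h\|\,E\operatorname{tr}\big[\tilde\Omega(g)h(\tilde\Omega(g))\big].\tag{4}$$
Standardization leaves $\lambda$ unchanged. Hence, for $0<\zeta\le1$,
$$\tilde\Omega(g)\succeq\zeta\theta I\quad\text{implies}\quad \tilde m'\Pi(g)\tilde m\ge\zeta\lambda/2.\tag{5}$$

*Part (i).* The last two bounds are (4) with $h(\omega)=1/(\omega+\theta)$.

For the first, let $\sigma=\lambda_{\min}(\Sigma)$. Then $\Omega(b)\succeq\sigma\|b\|^2I$ and $\Omega_H\preceq\kappa\sigma\operatorname{tr}(H^{-1})I$. Thus $\tilde\Omega(g)\succeq(x/\kappa)I$ with $x=g'H^{-1}g/\operatorname{tr}H^{-1}$. We have $Ex=1/p$ and, by convexity, $Ex^2\le Eg_1^4\le3/p^2$. The Paley-Zygmund inequality gives $P(x\ge1/(2p))\ge1/12$. Now apply (5) with $\zeta=\kappa_*/(2\kappa)$.

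*Part (ii).* Write $\tilde\Sigma$ as in (3) with $\|v_t\|=1$. Then $\sum_tz_tz_t'=I$ and $\tilde\Omega(g)=\sum_t(v_t'g)^2z_tz_t'$.

If $\kappa_*=\kappa$, the first bound follows from (i). Otherwise $\theta=1/(d^2p^3)$. By (F1) there is a set $\mathcal T$ of at most $4dp$ indices such that
$$\tilde\Omega(g)\succeq\sum_{t\in\mathcal T}\omega_t(v_t'g)^2z_tz_t'\succeq\tfrac19\min_{t\in\mathcal T}(v_t'g)^2\,I .$$
By (F5) the minimum is at least $\theta/64$ with probability at least $1/2$. Apply (5) with $\zeta=1/576$.

Next, any $y\in\mathbb R^d$ equals $\sum_t(z_t'y)z_t$. For weights $s_t>0$ the Cauchy-Schwarz inequality gives $(w'y)^2\le\sum_t(z_t'y)^2s_t^{-1}\sum_ts_t(z_t'w)^2$ for all $w$. This means that $(\sum_ts_tz_tz_t')^{-1}\preceq\sum_ts_t^{-1}z_tz_t'$. Taking $s_t=(v_t'g)^2+s$ and using (F5),
$$E(\tilde\Omega(g)+sI)^{-1}\preceq\sqrt p\int_0^\infty\frac{dx}{x^2+s}\,I\preceq2\sqrt{p/s}\,I.\tag{6}$$
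With $s=\theta$ this bounds $\|\Pi\|$.

For the trace, use
$$\frac1{\omega+\theta}=\frac1{\omega+1}+\int_\theta^1h_s(\omega)\,ds,\qquad h_s(\omega)=(\omega+s)^{-2}.$$
Both $s\,h_s(\omega)$ and $\omega h_s(\omega)$ are at most $1/(\omega+s)$. So (4) and (6) give $\|\tilde\Sigma^{1/2}\Pi_{h_s}\|_F\le2\sqrt{dp}/s$. By (4), the term $1/(\omega+1)$ contributes at most $\sqrt d$. The triangle inequality yields
$$\|\tilde\Sigma^{1/2}\Pi\|_F\le\sqrt d+2\sqrt{dp}\,\log(1/\theta).$$
Since $1/\theta\le d^5$, the claim follows. ∎

### A.3 Proof of Theorem 3.1

At a null vector $b$ we have $\mathrm{AR_C}\le Q(b;X)\sim\chi^2_d$, which gives validity.

For power, rescale so that $I\preceq\Sigma\preceq\kappa I$ and put $V=X-M$. Let $U$ be a $d\times p$ matrix with orthonormal columns whose span contains the columns of $M$. For unit $b$ let $q_1(b)=Q(b;V)\sim\chi_d^2$. Let $q_2(b)\sim\chi^2_p$ be the squared length of the projection of $\Omega(b)^{-1/2}Vb$ on the columns of $\Omega(b)^{-1/2}U$. Then
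$$Q(b;X)\ge Q(b;M)-2\sqrt{Q(b;M)q_2(b)}+q_1(b)\ge\lambda/2+q_1(b)-2q_2(b).$$

On the sphere, $\Omega(b)$ is $2\kappa$-Lipschitz with eigenvalues in $[1,\kappa]$. So $q_1$ and $q_2$ are Lipschitz with constant $C\kappa^3\|V\|_F^2$. By Markov's inequality this constant is at most $(d\kappa)^C$ with probability $1-\alpha/2$.

Take a net of mesh $(d\kappa)^{-C}$, which has at most $\exp(Cp\log(d\kappa))$ points, and apply (F2) at each point. With probability at least $1-\alpha$,
$$\min_b\{q_1(b)-2q_2(b)\}\ge d-Cp\log(d\kappa)\sqrt d .$$
The critical value is at most $d+C\sqrt d$, and the result follows. ∎

### A.4 Proof of Theorem 3.2

In the Gaussian experiment the $S$ split matrices are jointly normal. They have mean $M/\sqrt S$, covariance $\Sigma$ and zero cross covariances, so they are independent.

*Part (i).* Let $Mb=0$ with $\|b\|=1$. Then $E[b'H_0b]\le1$, because $\operatorname{tr}\Omega(b)\le\operatorname{tr}\Sigma$. In round $j$, condition on everything drawn before $X_j$. Since $bb'\preceq(b'Hb)H^{-1}$,
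$$E[b'X_j'W_jX_jb\mid\text{past}]=\operatorname{tr}(W_j\Omega(b))\le(b'Hb)\operatorname{tr}(W_j\Omega_H)\le b'Hb .$$
Thus $b'H_jb$ is a nonnegative supermartingale. Rejection implies $\max_jb'H_jb\ge1/\alpha$, and (F3) gives validity.

For asymptotic size it suffices to consider subsequences as in Assumption 1. Let $b_n$ be a unit null vector of $M_n$ and let $A_n=(I+M_n'M_n)^{-1/2}$, so that $A_nb_n=b_n$. Pass to a subsequence with $b_n\to b$, $A_n\to A$ and $M_nA_n\to\bar M$. Then $A^2+\bar M'\bar M=I$, $Ab=b$ and $\bar Mb=0$.

The recursion (1)–(2) is equivariant. Multiply the split matrices on the right by $A_n$, transform $\hat\Sigma_n$ accordingly, and start from $A_nH_0A_n$. The output has the law of $(A_nH_jA_n)_{j\le T}$, because the law of $b_r$ does not depend on which square root of $H^{-1}$ is used.

The transformed split matrices converge jointly to independent copies of $\bar M/\sqrt S+VA$, where $\operatorname{vec}V\sim N(0,\Sigma)$. The limiting starting value is positive definite, since $Ax=0$ and $x\neq0$ imply $\bar Mx\ne0$. The limiting map $P\mapsto\Omega[APA]$ sends positive definite matrices to positive definite matrices, since $A\ne0$. The recursion is therefore continuous at the limit, and the supermartingale argument applies there. As $b_n'H_jb_n=b_n'A_nH_jA_nb_n$, the continuous mapping and portmanteau theorems give
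$$\limsup_nP\big(\max_jb_n'H_jb_n\ge1/\alpha\big)\le\alpha .$$

*Part (ii), one round.* Condition on the earlier rounds and standardize as in Lemma 3.1. Put
$$\mu=\tilde m/\sqrt S,\qquad \Lambda=\mu'\Pi\mu,\qquad y=\operatorname{vec}\tilde Y_j,\qquad \hat\Pi=R^{-1}\textstyle\sum_r\Pi(g_r).$$
With $\tilde L=\Omega_H^{1/2}LH^{1/2}$ we have $l:=\operatorname{vec}\tilde L=\hat\Pi y$ and
$$\tau_j:=\operatorname{tr}(H^{-1}X_j'W_jX_j)=\frac{\|\tilde L'\tilde X_j\|_F^2}{1+\|l\|^2}.$$
The definition of $\Pi(g)$ gives $\Pi(g)\preceq\tilde\Sigma^{-1}$, $\ \Pi(g)^2\preceq\Pi(g)/\theta$ and $\operatorname{tr}(\Pi(g)\tilde\Sigma)\le d$. We make three estimates.

First, $E[l'\mu]=\Lambda$. Since $\tilde\Omega(g)\preceq I$, we have $\Lambda\ge\|\mu\|^2/(2p)$, and so $0\le\mu'\Pi(g)\mu\le2p\Lambda/\theta$. Together with $\hat\Pi\tilde\Sigma\hat\Pi\preceq\hat\Pi$ this gives
$$\operatorname{Var}(l'\mu)\le\frac{2p\Lambda^2}{\theta R}+\Lambda .$$
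If $\Lambda\ge100$, Chebyshev's inequality shows that $l'\mu\ge\Lambda/2$ with probability at least $11/12$.

Second, $E[\|l\|^2\mid y]\le\|\Pi y\|^2+y'\Pi y/(\theta R)$. Hence $E[1+\|l\|^2]\le a_1\Lambda+a_2$, where
$$a_1=\|\Pi\|+1,\qquad a_2=\operatorname{tr}(\Pi\tilde\Sigma\Pi)+d+1 .$$
So $1+\|l\|^2\le12(a_1\Lambda+a_2)$ with probability at least $11/12$.

Third, the noise $\tilde V$ in $\tilde X_j$ satisfies $E[\|\tilde L'\tilde V\|_F^2\mid l]=\|l\|^2$, because $\tilde\Omega[I]=I$. So $\|\tilde L'\tilde V\|_F^2\le12\|l\|^2$ with probability at least $11/12$.

The trace of a $p\times p$ matrix is at most $\sqrt p$ times its Frobenius norm. On the three events, therefore,
$$\sqrt{\tau_j}\ge\frac{\Lambda}{2\sqrt{12p(a_1\Lambda+a_2)}}-\sqrt{12}.$$
It follows that $\tau_j\ge256p$ with conditional probability at least $3/4$, provided that
$$\Lambda\ge C(p^2a_1+p\sqrt{a_2}).\tag{7}$$

We check (7) with Lemma 3.1 and $S\le Cp\log(d\kappa)$. On $\mathcal S_I(\kappa)$ we have $\Lambda\ge c\lambda/S$, $\ a_1\le3p^2\min\{\sqrt\kappa,d\}$ and $a_2\le Cdp\log^2d$. On $\mathcal S_D(\kappa)$ we have $\Lambda\ge c\lambda\kappa_*/(\kappa S)$, $\ a_1\le2p\kappa_*$ and $a_2\le3dp\kappa_*$, and also $\kappa\sqrt{d/\kappa_*}\le r_D$. In both cases the assumed bound on $\lambda$ implies (7) for every $H$.

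*Part (ii), all rounds.* By (2),
$$\frac{\det H_j}{\det H_{j-1}}\ge(1-p^{-1})^p\Big(1+\frac{\tau_j}{p-1}\Big)\ge\frac14\Big(1+\frac{\tau_j}p\Big).$$
By the Azuma-Hoeffding inequality, at least half of the rounds have $\tau_j\ge256p$, except with probability $e^{-T/8}\le\alpha/4$. In that case
$$\det H_T\ge64^{T/2}4^{-T/2}\det H_0=4^T\det H_0.\tag{8}$$

Put $\Gamma=2^{T/p}$. By Markov's inequality, $\max_j\|X_j-X_0\|_F^2\le\Gamma\operatorname{tr}\Sigma$ except with probability $2T/\Gamma\le\alpha/4$. In that case $X_j'X_j\preceq4\Gamma(\operatorname{tr}\Sigma)H_0$ for all $j$.

Suppose that both events occur and that $\lambda_{\min}(H_j)<2/\alpha$ for all $j$. With $\sigma=\lambda_{\min}(\Sigma)$, every round has $\Omega_H\succeq(\sigma\alpha/2)I$. Since $\operatorname{tr}(W_j\Omega_H)\le1$, it follows that $W_j\preceq2I/(\sigma\alpha)$. Using $\operatorname{tr}\Sigma\le dp\kappa\sigma$ in (2) gives
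$$H_T\preceq(8\Gamma dp\kappa/\alpha)H_0\prec\Gamma^2H_0 .$$
This contradicts (8). Hence
$$P\big(\max_j\lambda_{\min}(H_j)\ge2/\alpha\big)\ge1-\alpha/2.\tag{9}$$

*Part (iii).* Write "poly" for a polynomial in $\mathcal N$ and $\log\kappa$. Generate all artificial draws from standard normal vectors. Do not reject if one of their norms lies outside $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$, an event of probability below $\alpha/2$.

Each round satisfies $H_j\succeq H_{j-1}/2$ and $\|H_j\|\le(1+\|X_j\|^2/\sigma)\|H_{j-1}\|$. Thus every matrix that is inverted, or whose square root is taken, has eigenvalues in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. The $T$ rounds amplify errors by at most $2^{\mathrm{poly}}$. Polynomially many digits then determine each $\lambda_{\min}(H_j)$ within $1/(2\alpha)$.

Reject when a computed value reaches $3/(2\alpha)$. This implies rejection by the exact test, so validity holds. The power bound follows from (9). ∎

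### A.5 Proof of Theorem 3.3

Take a graph on $\{1,\dots,N\}$ with at least one edge, where $N$ is large, and let $2\le m\le N$. Set $d_\gamma=m$ and $d=N^{k_0}$, where the integer $k_0$ depends only on $\nu$ and $\varepsilon$. In this proof, exponents $C$ of $N$ are absolute constants.

Fix $\delta\in(0,1)$. In time polynomial in $d$ we construct a rational $\Sigma\in\mathcal S_\bullet(\kappa)$ and a random rational $M$ with two properties.

**(Y)** If the graph has a clique of size $m$, the law of $X$ is within total variation distance $\delta$ of a mixture of null distributions with covariance $\Sigma$.

**(N)** If it has none, then $\lambda\ge c_\delta N^{-C}r_\bullet(d,\kappa)$ for every realization of $M$.

The rows of $X$ are divided into independent blocks, so $Q(b;M)$ is a sum over blocks. Unused rows have mean zero and identity covariance.

*Step 1: encoding.* Index $b=(b_0,\dots,b_m)$, with unit vectors $e_0,\dots,e_m$. A *constraint* is a vector $q$ together with a set of integers $\mathcal A$. We use the constraints
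$$\big(e_i,\{1,\dots,N\}\big)\ \text{ for }1\le i\le m,\qquad \big(Ne_i+e_j,\{Nu+v:\ u,v\text{ adjacent}\}\big)\ \text{ for }1\le i<j\le m .$$
There are at most $N^2$ of them. Each $\mathcal A$ has at most $N^2$ elements, all in $[1,2N^2]$. Write $q_a=q-ae_0$.

If $\gamma$ lists the vertices of a clique and $b^*=b(\gamma)$, then each constraint has an $a^*\in\mathcal A$ with $q_{a^*}'b^*=0$.

If there is no clique, then for each $b$ with $\max_i|b_i|=1$ some constraint satisfies
$$|q_a'b|\ge\eta:=1/(4N^2)\quad\text{for all }a\in\mathcal A.\tag{10}$$
Suppose not. Then there are vertices $u_i$ with $|b_i-u_ib_0|<\eta$, which forces $|b_0|\ge1/(2N)$. For each pair $i<j$, some $a$ in the corresponding set satisfies
$$|Nu_i+u_j-a|\,|b_0|<(N+2)\eta\le1/(2N).$$
Hence $Nu_i+u_j=a$, so $u_i$ and $u_j$ are adjacent. The $u_i$ form a clique, a contradiction.

*Step 2: the class $\mathcal S_D(\kappa)$.* Let $k=\lfloor\kappa\rfloor$ and $\ell=\lfloor d/N^4\rfloor$. Give each constraint $\ell$ blocks with rows indexed by $\mathcal A$. For $w\in\mathbb R^{\mathcal A}$ let $D(w)$ be the matrix with rows $w_aq_a'$, and put
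$$\mathcal U=\Big\{D(w):\sum_aw_a\|q_a\|^2=0\Big\}.$$
This subspace is orthogonal to $D(\mathbf 1)$. Each block has covariance $I+(k-1)P_{\mathcal U}$, where $P_{\mathcal U}$ is the orthogonal projection on $\mathcal U$. Its mean is $\epsilon sD(\mathbf 1)$, with an independent random sign $\epsilon$ and with $s$ chosen below.

Suppose there is a clique. Let $w=-\mathbf 1$, except that $w_{a^*}$ is chosen to put $U=D(w)$ in $\mathcal U$. Then $(D(\mathbf 1)+U)b^*=0$. So the block means $\epsilon s(D(\mathbf 1)+U)$ define a mixture of null distributions.

Let $B=N^C$ bound $\|D(\mathbf 1)\|_F$ and $\|U\|_F$ for all constraints and all $a^*$, and put $\bar s=Bs$. Choose a rational $s$ so that $\bar s^2$ lies between one half and one times
$$\frac{\delta^2}{8N^2}\max\big\{k/\ell,\sqrt{k/\ell}\big\}.$$

Within a block, the coordinate along $D(\mathbf 1)$ has the same law under the actual distribution and the null mixture. It is $x\sim N(\epsilon s_1,1)$ with $s_1\le\bar s$. Given $x$, the sign has mean $t=\tanh(s_1x)$, and $Et^2\le2\min\{1,\bar s^2\}$.

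The two laws differ only in the standardized coordinate along $U$. This is $N(0,1)$ under the first and $N(\epsilon\sqrt h,1)$ under the second, where $h\le\bar s^2/k\le\min\{1,\bar s^2\}$. Let $\epsilon'$ be a copy of $\epsilon$, independent given $x$. The likelihood ratio of the block has second moment
$$Ee^{\epsilon\epsilon'h}=\cosh h+E[t^2]\sinh h\le1+4\min\{\bar s^2,\bar s^4\}/k\le1+\frac{\delta^2}{2N^2\ell}.$$
There are at most $N^2\ell$ blocks. The chi-square divergence is thus at most $e^{\delta^2/2}-1\le\delta^2$, which proves (Y).

Now suppose there is no clique. Fix $b$ with $\max_i|b_i|=1$, take a constraint satisfying (10), and put $y_a=\|q_a\|^2/(q_a'b)$. Then $y'D(w)b=\sum_aw_a\|q_a\|^2$, which vanishes on $\mathcal U$. For each block of this constraint,
$$y'\Omega(b)y=\|y\|^2\|b\|^2\le p\Big(\sum_a\|q_a\|^2\Big)^2\big/\eta^2 .$$
By the Cauchy-Schwarz inequality the block contributes at least $s^2\eta^2/p$ to $Q(b;M)$. Hence
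$$\lambda\ge\ell s^2\eta^2/p\ge c_\delta N^{-C}(\kappa+\sqrt{d\kappa}),$$
which is (N).

*Step 3: the class $\mathcal S_I(\kappa)$.* If $\nu\le1$, then $r_I\le2\sqrt d$, and Step 2 with $k=1$ and $\Sigma=I$ suffices. If $\nu>1$, then $r_I\le2\min\{\sqrt\kappa,d\}$. The following construction delivers $\min\{\sqrt\kappa,d\}$ for every $\nu>0$.

Let $\ell=\lfloor N^{-3}\min\{\sqrt\kappa,d\}\rfloor$, with $k_0$ so large that $\ell\ge32N^5$. Consider the $8\ell$ points $(\tau_1,\tau_2)$ on the boundary of $[-1,1]^2$ whose coordinates are multiples of $1/\ell$. For each constraint keep the points with
$$|\tau_1a+\tau_2|\ge1/(16N^3)\quad\text{for all }a\in\mathcal A.\tag{11}$$
For each point kept, put $v=\tau_1q+\tau_2e_0$ and $\bar v=\tau_2q-\tau_1e_0$. Create one row with mean $s\bar v'$ and covariance $I_p+\ell^2vv'$. At most $8\ell N^2\le d$ rows are used. The rows are independent, so (3) holds. The condition number is at most $1+\ell^2(N^2+2)\le\kappa$.

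Suppose there is a clique. Subtracting $s(\bar v'b^*/v'b^*)v'$ from each row mean gives a null matrix. By (11), $|\bar v'b^*/v'b^*|\le N^C$. Also $v'(I+\ell^2vv')^{-1}v\le\ell^{-2}$. The squared Mahalanobis distance from $M$ to this null matrix is therefore at most $N^Cs^2/\ell$. Choose a rational $s$ that puts this bound in $[\delta^2/2,\delta^2]$. Then (Y) holds.

Suppose there is no clique, and take $b$ and a constraint as in (10). Put $x=q'b$, $y=b_0$ and $\rho=\max\{|x|,|y|\}$. Then $\eta/(3N^2)\le\rho\le2N$.

The point $(y,-x)/\rho$ lies on the boundary of the square, and by (10) it satisfies (11) with twice the stated bound. The nearest grid point differs from it by at most $1/\ell$ in one coordinate. This changes the left side of (11) by at most $2N^2/\ell\le1/(16N^3)$, so that grid point was kept. Its row has $|v'b|\le\rho/\ell$ and $|\bar v'b|\ge\rho/2$. Consequently
$$Q(b;M)\ge\frac{s^2\rho^2}{4(p+\rho^2)}\ge c_\delta N^{-C}\min\{\sqrt\kappa,d\}.$$
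This proves (N).

In this construction $M$ is nonrandom, and $\lambda\le\delta^2$ when a clique exists. This gives the hardness of approximation stated after the theorem.

*Step 4: conclusion.* Take $\delta=\varepsilon/4$. Choose $k_0$ so large that $m\le d^\varepsilon$ and $c_\delta N^{-C}\ge d^{-\varepsilon}$. Draw $M$, simulate the digits of $X$ that the test reads with total variation error at most $\varepsilon/4$, and run the test.

If there is a clique, it rejects with probability at most $\alpha+\varepsilon/2$. Otherwise it rejects with probability at least $\alpha+3\varepsilon/4$. A constant number of repetitions thus decides the clique problem with bounded error. Since $\mathcal N=N^{O(1)}$ outside an event of negligible probability, both claims follow from (F4). ∎

### A.6 Proof of Theorem 3.4

*Parts (i) and (ii).* Let $b=b(\gamma)$ satisfy $Mb=0$. Transform the rows so that $\Omega(b)=I$, and transform $W$ accordingly. Put $\xi=Xb$ and $B(t)=\operatorname{Cov}(X_\gamma t,\xi)$. Following Kleibergen (2005), define $D$ by
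$$X_\gamma t=Dt+B(t)\xi .$$
Then $D$ is independent of $\xi$ and has full column rank almost surely. So $K=\|P_D\xi\|^2$ and $J=\|\xi\|^2-K$ have the joint law stated in Section 2. We show that $\mathrm{AR}(W)>c$ and $F(W)\ge f$ imply $\mathcal B_f(J,K)>c$.

First, $c<\mathrm{AR_C}\le J+K$. It remains to treat the case $J+4K<f$. Write $\xi=\sqrt Ju+\sqrt Kv$ with $u,v$ orthonormal and $\sqrt Kv=P_D\xi$. Use the perturbation of IJK25 without truncation: choose $t$ with $Dt=-P_D\xi$, and put $B=B(t)$. Then
$$\xi+X_\gamma t=\sqrt J(u+Bu)+\sqrt KBv,\qquad X_\gamma t=-\sqrt K(v+Bv)+2\sqrt KBv+\sqrt JBu .$$
By Schur complements, $\Omega(b+(0,t')')\succeq(I+B)(I+B)'$ and $\Omega((0,t')')\succeq BB'$.

Let $x_1,x_2,x_3,x_4$ be the lengths of $u+Bu$, $v+Bv$, $Bu$, $Bv$ in the seminorm $\|W^{1/2}\cdot\|$. The two rejection conditions give
$$\sqrt{c(x_1^2+x_2^2)}<\sqrt Jx_1+\sqrt Kx_4,\qquad \sqrt{f(x_3^2+x_4^2)}\le\sqrt K(x_2+2x_4)+\sqrt Jx_3 .$$
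The left side of the second inequality is at least $\sqrt Jx_3+\sqrt{f-J}\,x_4$. Hence
$$x_4\le\frac{\sqrt K\,x_2}{\sqrt{f-J}-2\sqrt K}.$$
Insert this in the first inequality and apply Cauchy-Schwarz. The result is $c<J+K^2/(\sqrt{f-J}-2\sqrt K)^2$, as required.

The variable $\mathcal B_f$ is strictly increasing in $J$, so its distribution is continuous and validity follows. It decreases to $J$ as $f\to\infty$, which proves (ii).

The implication just proved is algebraic, so it also holds with $\hat\Sigma_n$ in place of $\Sigma$. We find the limit of $(J_n,K_n)$ by rescaling $D_n$, as in GKMC12. Let $A_n=(I+M_{n,\gamma}'M_{n,\gamma})^{-1/2}$. Pass to a subsequence along which $\gamma_n$ converges, $A_n\to A$ and $M_{n,\gamma}A_n\to\bar M$.

Up to the nonsingular row transformation, $D_nA_n$ converges jointly with $\xi_n$ to $\bar M+VA$. Here $V$ is a nondegenerate Gaussian matrix independent of the limit of $\xi_n$. Since $\bar M$ is injective on the kernel of $A$, the matrix $\bar M+VA$ has full column rank for some $V$, and hence almost surely. Thus $(J_n,K_n)\to_d(J,K)$, and the bound on asymptotic size follows.

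*Part (iii).* Both $\tilde\gamma-\gamma_n$ and $\hat\gamma-\gamma_n$ are $o_p(1)$. Also $\hat s\to_p\infty$, and $\hat J:=\hat e'\Omega_1^{-1}\hat e=O_p(1)$. Hence
$$\mathrm{AR}(\hat W)\le\mathrm{AR_C}\le Q(b(\hat\gamma);X)=\hat J+o_p(1).$$

Write an arbitrary vector as $b=b_0\,b(\hat\gamma)+(0,t')'$. The normal equations $X_\gamma'\Omega_1^{-1}\hat e=0$ and the triangle inequality give
$$b'X'\hat WXb\ge b_0^2\hat J^2+\hat s\|t\|^2,\qquad \sqrt{\operatorname{tr}(\hat W\Omega(b))}\le|b_0|\sqrt{\hat J+o_p(1)}+O_p(1)\|t\|,$$
uniformly in $b$. Taking $b_0=0$ shows that $F(\hat W)\to_p\infty$.

On the event $\hat J\ge\delta>0$, the Cauchy-Schwarz inequality gives $1/\mathrm{AR}(\hat W)\le1/\hat J+o_p(1)$. Since $\delta$ is arbitrary and $\mathrm{AR}(\hat W)\ge0$, we obtain $\mathrm{AR}(\hat W)\ge\hat J-o_p(1)$. This completes the proof. ∎
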